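# Sharp sparsity of the pressure for affine parametric mixed diffusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the sparsity of the two unknowns, flux and pressure, of a mixed diffusion problem in $d\ge2$ space dimensions whose coefficient depends affinely on countably many parameters. Under a weighted ellipticity condition with reciprocal weights in $\ell^t$, the Taylor coefficients of the flux are known to be $\ell^s$-summable for $1/s=1/t+1/2$, and the known bounds for the pressure are no better. We prove that the pressure is the sparser unknown. Its Taylor and Legendre coefficients are $\ell^s$-summable for $1/s=1/t+1/2+1/d$, with the endpoint excluded when $d=2$, and this exponent is sharp. The mean-square convergence rate improves accordingly from $N^{-1/t}$ to $N^{-1/t-1/d}$, on downward closed index sets. At almost every point of the domain, and for all bounded linear functionals, summability holds whenever $1/s<1/t+1$. The basis functions are only assumed bounded and measurable, and the contrast is arbitrary. The proof rests on an $L^2(\ell^q)$ gradient estimate, which we derive by homogenizing the coefficient outside a Carleson family of cubes.

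## 1. Introduction

Mixed formulations of diffusion and groundwater flow return a flux and a pressure. When the medium is uncertain, both become functions of many parameters, and statistical quantities are often computed from polynomial surrogates. The cost of a surrogate depends on how quickly its coefficients decay, and the two unknowns need not behave alike in this respect.

Decay estimates that do not depend on the number of parameters go back to Cohen, DeVore and Schwab [7]. For locally supported basis functions, Bachmayr, Cohen and Migliorati [3] introduced a pointwise condition with weights $(\rho_j^{-1})\in\ell^t$. From a weighted $\ell^2$ estimate they obtained $\ell^s$-summability with $1/s=1/t+1/2$, which is sharp in the energy norm, and the mean-square rate $N^{-1/t}$. Their method has been extended to stronger spatial norms, including non-Hilbertian ones, for differentiable basis functions [2], to non-affine coefficients [13], and to sparse-grid schemes [9].

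Chen and Ghattas [6] carried this analysis over to saddle point problems. They obtained $1/s=1/t+1/2$ for the flux but only $1/s=1/t$ for the pressure, which is controlled by an inf-sup condition instead of coercivity. This raises the question of whether the two unknowns really differ in sparsity, and if so, in which direction and by how much.

We answer it for mixed diffusion. The sharp exponents $1/s$ differ by exactly $1/d$, in favor of the pressure. The mechanism is the Sobolev inequality $\|p\|_{L^2}\le C\|\nabla p\|_{L^q}$ with $q=2d/(d+2)$, which suggests replacing weighted $\ell^2$ sums by weighted $\ell^q$ sums. The difficulty is that $L^q$ gradient estimates for measurable coefficients hold in general only for $q$ near $2$ [17]. We therefore keep the exponent $2$ in space and place the $\ell^q$ norm inside the spatial integral.

In Sec. 2 we state the problem. In Sec. 3 we prove the required $L^2(\ell^q)$ estimate. The closest published results are the vector-valued theory of [14], which assumes R-bounded resolvents, and the scalar sparse bounds of [19]. Our proof combines corona decompositions [8], Dirichlet correctors as in [1], oscillating test functions [18], and the telescoping argument of [16]. In Sec. 4 we derive the summability and the convergence rates, and we show that the exponents are sharp. Sec. 5 concludes.

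## 2. Affine parametric mixed diffusion problems

### 2.1. The saddle point formulation

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, $\mathcal V=H(\operatorname{div};D)$ and $\mathcal Q=L^2(D)$. Given $\kappa\in L^\infty(D)$ and $f\in L^2(D)$, we seek $(u,p)\in\mathcal V\times\mathcal Q$ with
$$
\int_D\kappa\,u\cdot v+\int_Dp\operatorname{div}v=0\quad\forall v\in\mathcal V,\qquad
\int_D\varphi\operatorname{div}u=-\int_Df\varphi\quad\forall\varphi\in\mathcal Q .
$$
Equivalently,
$$
p\in H^1_0(D),\qquad \kappa u=\nabla p,\qquad-\operatorname{div}u=f. \tag{2.1}
$$
By the Lax–Milgram lemma, (2.1) is well posed for complex $\kappa$ with $\operatorname{ess\,inf}\operatorname{Re}\kappa>0$, and the solution is holomorphic in $\kappa$.

### 2.2. Affine parametrization

Let $U=[-1,1]^{\mathbb N}$ carry the uniform product measure $\mu$. We take $\kappa(y)=\kappa_0+\sum_{j\ge1}y_j\kappa_j$ for $y\in U$, with real $\kappa_j\in L^\infty(D)$. Our only hypothesis is the weighted condition of [3] and [6, Assumption 4].

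**Assumption 1.** There are $\epsilon>0$, $t\in(0,\infty)$ and weights $\rho_j>1$ with $(\rho_j^{-1})\in\ell^t(\mathbb N)$ such that
$$
\sum_{j\ge1}\rho_j|\kappa_j(x)|\le\kappa_0(x)-\epsilon\qquad\text{for a.e. }x\in D .
$$

**Remark 2.1.** The assumption covers wavelet expansions, and also $\kappa_j=\omega_j1_{D_j}$ with arbitrary disjoint measurable sets $D_j$, $(\omega_j)\in\ell^t$ and $\sup_j|\omega_j|<\operatorname{ess\,inf}\kappa_0$. Since $\rho_j\to\infty$, the series for $\kappa(y)$ converges in $L^\infty(D)$ uniformly on $U$.

## 3. A vector-valued a-priori estimate

Let $a:D\to\mathbb C$ be measurable with $\operatorname{Re}a\ge\lambda>0$ and $|a|\le1/\lambda$. For $F\in L^2(D)^d$ define $GF=\nabla w$, where $w\in H^1_0(D)$ solves
$$
\int a\nabla w\cdot\nabla v=\int F\cdot\nabla v\qquad\forall v\in H_0^1(D). \tag{3.1}
$$
We shall prove that $G$, applied to each term of a sequence, is bounded on $L^2(D;\ell^q)^d$ for every $1<q<\infty$.

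Fix $q$ and let $X$ be $\mathbb C^n$ with the $\ell^q$ norm. A dot also denotes the bilinear pairing of $X^d$ with $(X^*)^d$. In this section $C$ depends only on $d,D,\lambda,q$, and never on $n$. Any further dependence is shown by a subscript. We extend $F$ and $w$ by zero and $a$ by one.

Distances are measured in the maximum norm. A cube $B$ has side $\ell_B$ and concentric dilates $kB$. Dyadic cubes belong to a grid that contains a fixed cube $Q^0\supset D$. We write
$$
\langle H\rangle_{s,B}=\Big(\frac1{|B|}\int_B\|H\|^s\Big)^{1/s},\qquad
[H]_B=\sup_{\|x^*\|_{X^*}\le1}\langle x^*H\rangle_{2,B},\qquad
\|\psi\|_{k,B}=\max_{|\beta|\le k}\ell_B^{|\beta|}\sup_B\|\partial^\beta\psi\| .
$$
Scalar $L^2$ estimates pass directly to the weak average $[\,\cdot\,]_B$. In particular, let $w_Q$ solve (3.1) with the $X^d$-valued datum $F1_{3Q}$. The energy estimate gives
$$
[\nabla w_Q]_B\le C\langle F\rangle_{2,3Q}\qquad\text{if }\ell_B\ge\ell_Q/206. \tag{3.2}
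$$
Also, $|B|[H]_B^2\le\sum_i|B_i|[H]_{B_i}^2$ whenever the cubes $B_i$ cover $B$.

We use two further standard facts. First, expanding in a Fourier series on $2B$ and multiplying by a cutoff, we can write any $\psi\in C_c^\infty(B;X^*)$ as
$$
\psi=\sum_kx_k^*\psi_k,\qquad\psi_k\in C_c^\infty(2B),\quad\|\psi_k\|_{2,2B}\le1,\quad\sum_k\|x_k^*\|\le C\|\psi\|_{d+3,B}. \tag{3.3}
$$
Second, a family $\mathcal C$ of dyadic cubes, possibly with repetitions, is *Carleson* with constant $M$ if $\sum_{Q\in\mathcal C,\,Q\subset P}|Q|\le M|P|$ for every dyadic $P$. Carleson's lemma and the maximal theorem then give
$$
\sum_{Q\in\mathcal C}|Q|\langle g\rangle_{s_1,9Q}^{s_2}\le C_{s_1,s_2}M\|g\|_{L^{s_2}}^{s_2},\qquad1\le s_1<s_2<\infty. \tag{3.4}
$$

### 3.1. Local solutions

For solutions of the homogeneous equation, weak averages control strong ones. This is a form of the low-rank property used in [4].

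**Lemma 3.1.** There is $r_0=r_0(d,D,\lambda)>2$ with the following property. If $Q\subset Q^0$ is a cube and $h\in H_0^1(D;X)$ satisfies $\operatorname{div}(a\nabla h)=0$ in $3Q\cap D$, then $\langle\nabla h\rangle_{r_0,Q}\le C[\nabla h]_{3Q}$.

*Proof.* Rescale so that $\ell_Q=1$. For $3/2\le\tau\le2$, let $\mathcal H_\tau$ be the closed span in $H^1(\tau Q)$ of the scalar functions satisfying the hypothesis, together with the constants if $2Q\subset D$.

For $\tau'<\tau$, Caccioppoli's inequality gives $\|v\|_{H^1(\tau'Q)}\le C_{\tau,\tau'}\|v\|_{L^2(\tau Q)}$ on $\mathcal H_\tau$. The embedding $H^1(\tau Q)\to L^2(\tau Q)$ has singular values $O(k^{-1/d})$, so the restriction $\mathcal H_\tau\to\mathcal H_{\tau'}$ belongs to the Schatten class of order $d+1$. The restriction $\mathcal H_2\to\mathcal H_{3/2}$ is a product of $d+1$ such maps and thus has trace norm at most $C$.

Meyers' reverse Hölder inequality holds up to a Lipschitz boundary [17], [11, Ch. V]. It gives $r_0>2$ with $\|\nabla v\|_{L^{r_0}(Q)}\le C\|\nabla v\|_{L^2(\frac32Q)}$ on $\mathcal H_{3/2}$. Hence
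$$
\nabla v|_Q=\sum_ks_k\,(v,v_k)_{H^1(2Q)}\,g_k\qquad(v\in\mathcal H_2),
$$
where $s_k\ge0$, $\sum s_k\le C$, $\|v_k\|_{H^1(2Q)}=1$ and $\|g_k\|_{L^{r_0}(Q)}\le1$. Applying this to the components of $h$ yields
$$
\langle\nabla h\rangle_{r_0,Q}\le C\sup_{\|x^*\|\le1}\|x^*h\|_{H^1(2Q)}.
$$
If $2Q\subset D$, we may subtract from $h$ its mean on $2Q$. Otherwise $h$ vanishes on a fixed fraction of $3Q$, because $D$ is Lipschitz. In both cases Poincaré's inequality finishes the proof. ∎

### 3.2. Homogenization outside a Carleson family

For a dyadic cube $Q\subset Q^0$, let $\nabla\phi_Q$ be the matrix with columns $\nabla\phi_{Q,i}$, where $\phi_{Q,i}\in H_0^1(Q)$ are chosen so that
$$
\Sigma_Q=a(I+\nabla\phi_Q)
$$
has divergence-free columns in $Q$. Let $A_Q$ be the mean of $\Sigma_Q$ on $Q$. Testing with the conjugate correctors gives
$$
\langle\nabla\phi_Q\rangle_{2,Q}+|A_Q|\le C,\qquad\operatorname{Re}(A_Q\xi\cdot\bar\xi)\ge\lambda|\xi|^2\quad(\xi\in\mathbb C^d). \tag{3.5}
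$$

Let $\eta\le2^{-8}$ be a power of two, to be fixed in Lemma 3.5. The *successors* of a dyadic cube $S$ are the maximal dyadic cubes $Q\subset S$ with
$$
\langle\nabla\phi_Q-\nabla\phi_S\rangle_{2,Q}+|A_Q-A_S|>\eta. \tag{3.6}
$$
Let $\mathcal S$ consist of $Q^0$, its successors, their successors, and so on.

Since $a$ is complex, increments of Galerkin solutions need not be orthogonal. As a substitute we use the theorem of Gurariĭ–Gurariĭ and James [12, 15]; see [10] for a related quasi-orthogonality. For each $K$ there are $\vartheta,C_K<\infty$ with the following property. If vectors $g_k$ in a Hilbert space satisfy $\|\sum_{k<m}c_kg_k\|\le K\|\sum_{k<m'}c_kg_k\|$ for all $m\le m'$ and all scalars $c_k$, then
$$
\sum_{k<m}\|g_k\|^\vartheta\le C_K\Big\|\sum_{k<m}g_k\Big\|^\vartheta\qquad\text{for all }m. \tag{3.7}
$$

**Lemma 3.2.** The family $\mathcal S$ is Carleson with constant $C_\eta$.

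*Proof.* Fix $S\in\mathcal S$ and rescale so that $|S|=1$. Let $\mathcal S_k$ be the $k$-th generation of its successors, with $\mathcal S_0=\{S\}$, and let $\Omega_k$ be the union of $\mathcal S_k$. Put
$$
\phi_k=\sum_{Q\in\mathcal S_k}\phi_Q,\qquad\Sigma_k=a(I+\nabla\phi_k),\qquad g_k=\phi_k-\phi_{k+1}.
$$
Then $\phi_k=\Pi_k\phi_0$, where $\Pi_k$ is the Galerkin projection onto the closed sum of the spaces $H_0^1(Q)^d$, $Q\in\mathcal S_k$. These sums decrease with $k$, so $\Pi_k\Pi_l=\Pi_{\max(k,l)}$. Thus $(I-\Pi_m)g_k$ equals $g_k$ for $k<m$ and $0$ for $k\ge m$. Since $\|\Pi_m\|\le\lambda^{-2}$ in the gradient norm, (3.7) gives $\sum_k\|\nabla g_k\|_2^\vartheta\le C$.

Let $\mathbb E_k$ average over each cube of $\mathcal S_k$ and act as the identity on $S\setminus\Omega_k$. These are the conditional expectations of an increasing filtration. For $l\le k<l+m$, (3.6) implies
$$
\begin{aligned}
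\eta|\Omega_{k+1}|^{1/2}&\le\|\nabla g_k\|_2+\|\mathbb E_{k+1}\Sigma_{k+1}-\mathbb E_k\Sigma_k\|_2\\
&\le\|(\mathbb E_{k+1}-\mathbb E_k)\Sigma_l\|_2+C\sum_{i=l}^{l+m-1}\|\nabla g_i\|_2 .
\end{aligned}
$$
Among the first $m'$ disjoint blocks $[l,l+m)$, choose one on which $\sum_i\|\nabla g_i\|_2^\vartheta\le C/m'$. By orthogonality of martingale differences, it contains an index $k$ with $\|(\mathbb E_{k+1}-\mathbb E_k)\Sigma_l\|_2\le Cm^{-1/2}$. Therefore
$$
\eta|\Omega_{mm'}|^{1/2}\le Cm^{-1/2}+Cm\,(m')^{-1/\vartheta}.
$$
Taking first $m$ and then $m'$ large, independently of $S$, we get $|\Omega_{mm'}|\le|S|/2$. Iteration gives $\sum_k|\Omega_k|\le C_\eta|S|$. For an arbitrary dyadic $P$, sum this bound over the maximal members of $\mathcal S$ contained in $P$. ∎

Consider the dyadic cubes $Q\subset Q^0$ that meet $D$. The *cells* of $Q$ are the dyadic cubes $P\subset9Q$ of side $\eta\ell_Q$. We call $Q$ *good* if $9Q\subset D$ and the smallest member of $\mathcal S$ containing a cell is the same cube $S(Q)$ for all cells. Otherwise $Q$ is *bad*.

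If $Q$ is good, then $9Q\subset S(Q)$, and (3.6) fails for every cell relative to $S(Q)$. If a dyadic child $Q'$ of $Q$ is good as well, then $S(Q')=S(Q)$. Indeed, the parent of a cell $P'\subset Q'$ of $Q'$ is a cell of $Q$, and it is smaller than $S(Q')$.

**Lemma 3.3.** The bad cubes form a Carleson family with constant $C_\eta$.

*Proof.* If $Q$ is bad, then $\overline{9Q}$ meets either $\partial D$ or the boundary of some $S\in\mathcal S$ with $\ell_S\ge\eta\ell_Q$. Fix a dyadic $P\subset Q^0$ and consider the bad cubes $Q\subset P$.

The boundaries of the cubes $S$ with $\ell_S\ge\ell_P$ lie in the grid hyperplanes of mesh $\ell_P$. At most $C2^{k(d-1)}$ cubes $Q\subset P$ of side $2^{-k}\ell_P$ have $\overline{9Q}$ meeting these hyperplanes or $\partial D$. Such cubes have total measure at most $C|P|$.

Every other relevant $S$ lies in $11P$ and accounts for cubes of total measure at most $C_\eta|S|$. Now apply Lemma 3.2. ∎

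On a good cube, $a$ acts on corrected test fields almost like a constant matrix.

**Lemma 3.4.** Let $Q$ be good and $A=A_{S(Q)}$. Let $W$ be a cube with $9W\subset9Q$ and $\ell_Q\le202\ell_W$. For each $\psi\in C_c^\infty(2W;X^*)^d$ there is $\phi[\psi]\in H_0^1(9W;X^*)$ with $\langle\nabla\phi[\psi]\rangle_{2,9W}\le C\|\psi\|_\infty$ such that, for all $w\in H^1(9W;X)$,
$$
\Big|\int\nabla w\cdot\big(a\psi+a\nabla\phi[\psi]-A\psi\big)\Big|\le C\eta\,|W|\,\|\psi\|_{d+3,2W}\,[\nabla w]_{9W}.
$$

*Proof.* Put $\phi[\psi]=\sum_P\phi_P\cdot\psi_P$, where $P$ runs over the cells of $Q$ and $\psi_P$ is the mean of $\psi$ on $P$. Cells that meet $4W$ lie in $6W$, and the first bound follows from (3.5).

By (3.3) and linearity, it suffices to prove the second bound for scalar $w$ and $\psi\in C_c^\infty(4W)^d$ with $\|\psi\|_{2,4W}\le1$, with right-hand side $C\eta|W|^{1/2}\|\nabla w\|_{L^2(9W)}$.

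Write $S=S(Q)$. On each cell,
$$
a\psi+a\nabla\phi[\psi]-\Sigma_S\psi=(\Sigma_P-\Sigma_S)\psi+(a I-\Sigma_P)(\psi-\psi_P).
$$
This has quadratic mean at most $C\eta$ on $P$, because (3.6) fails and $|\psi-\psi_P|\le C\eta$.

It remains to treat $Z\psi$, where $Z=\Sigma_S-A$. The columns $Z_i$ are divergence free in $9W$. With $c$ the mean of $w$ on $9W$, we get
$$
\int\nabla w\cdot Z\psi=-\sum_i\int Z_i\cdot g_i,\qquad g_i=(w-c)\nabla\psi_i .
$$
On each cell, $\langle Z\rangle_{2,P}\le C$, and the mean of $Z$ has modulus at most $C\eta$. Split $g_i$ into its cell means and a remainder. Poincaré's inequality on the cells bounds the $i$-th integral by $C\eta|W|^{1/2}(\|g_i\|_2+\ell_W\|\nabla g_i\|_2)$. By Poincaré's inequality on $9W$, the last factor is at most $C\|\nabla w\|_{L^2(9W)}$. ∎

### 3.3. Boundedness by a corona decomposition

Fix $r=(2+r_0)/2$. A *tree* with top $R$ is a finite family $\mathcal T$ of good cubes contained in $R\in\mathcal T$ which contains, with each $Q$, all dyadic cubes between $Q$ and $R$. The matrix $A=A_{S(Q)}$ is the same for all $Q\in\mathcal T$.

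Following [8], define the positive 1-Lipschitz function
$$
\delta(x)=\min_{Q\in\mathcal T}\big(\ell_Q+\operatorname{dist}(x,Q)\big).
$$
It satisfies $\delta\le3\ell_R$ on $5R$ and $\delta\ge\ell_R$ outside $3R$. The maximal dyadic cubes $W$ with $100\ell_W\le\inf_W\delta$ partition $\mathbb R^d$. Let $\mathcal W$ be the finite set of those that meet $5R$. They lie in $6R$.

By maximality, $\delta\le202\ell_W$ on $W$, and hence $96\ell_W\le\delta\le206\ell_W$ on $9W$. So the cubes $9W$ have bounded overlap, and any two that intersect have comparable size. Moreover,
$$
\text{for each }W\in\mathcal W\text{ there is }Q\in\mathcal T\text{ with }9W\subset9Q\text{ and }\ell_Q\le202\ell_W. \tag{3.8}
$$
To see this, take $x\in W\cap5R$ and a cube attaining $\delta(x)$. Let $Q$ be the largest cube of $\mathcal T$ containing it with $\ell_Q\le\delta(x)$. Then $\delta(x)\le3\ell_Q$, so $\operatorname{dist}(x,Q)\le3\ell_Q$ and $5\ell_W<\ell_Q$.

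**Lemma 3.5.** If $\eta$ is small enough, depending only on $d,D,\lambda,q$, then every tree satisfies
$$
\mathcal N:=\Big(\sum_{W\in\mathcal W}|W|[\nabla w_R]_W^r\Big)^{1/r}\le C\mathcal E,\qquad
\mathcal E:=\Big(\sum_{W\in\mathcal W}|W|\langle F\rangle_{2,9W}^r\Big)^{1/r}.
$$

*Proof.* Write $w=w_R$. By Hölder's inequality, $|R|^{1/r}\langle F\rangle_{2,3R}\le C\mathcal E$. Call $W$ *inner* if $9W\subset3R$. The other cubes of $\mathcal W$ have $\ell_W\ge\ell_R/206$, so by (3.2) they contribute at most $C\mathcal E$ to $\mathcal N$. For inner $W$, the cube $9W$ is covered by boundedly many members of $\mathcal W$ of comparable size. Consequently,
$$
\Big(\sum_{W\in\mathcal W}|W|[\nabla w]_{9W}^r\Big)^{1/r}\le C(\mathcal N+\mathcal E). \tag{3.9}
$$

*Step 1: reduction to smooth averages.* Let $W$ be inner, and let $x_W^*$ attain $[\nabla w]_W$. Apply Caccioppoli's inequality to $x_W^*w$ minus its mean on $2W$, and then Ehrling's lemma for the compact embedding $H^1(2W)\subset L^2(2W)$. For every $\tau>0$ we obtain
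$$
[\nabla w]_W\le\tau[\nabla w]_{2W}+C_\tau m_W+C\langle F\rangle_{2,2W},\qquad
m_W=\frac1{|W|}\int\nabla w\cdot x_W^*\psi_W\ge0,
$$
for some $\psi_W\in C_c^\infty(2W)^d$ with $\|\psi_W\|_{d+4,2W}\le1$. For a small fixed $\tau$, (3.9) gives
$$
\mathcal N\le C(\mathcal M+\mathcal E),\qquad\mathcal M=\Big(\sum_{W\text{ inner}}|W|m_W^r\Big)^{1/r}. \tag{3.10}
$$
By duality, $\mathcal M=\int\nabla w\cdot H$ for some $H=\sum_{W\text{ inner}}\beta_Wx_W^*\psi_W$ with $\sum|W|\beta_W^{r'}=1$ and $\beta_W\ge0$. The field $H$ is smooth and supported in $3R$, and $\sum_{W\in\mathcal W}|W|\,\|H\|_{d+4,3W}^{r'}\le C$.

*Step 2: a constant-coefficient problem.* Solve $\operatorname{div}(A\nabla z)=\operatorname{div}H$ in $\mathbb R^d$, with $z$ of mean zero on $7R$. The map $H\mapsto\nabla z$ has the symbol $\xi\xi^T/(A\xi\cdot\xi)$. By (3.5) it is a Calderón–Zygmund convolution operator with uniform constants. Such operators are bounded on $L^{r'}(\ell^{q'})$ [5], so $\|\nabla z\|_{L^{r'}(X^*)}\le C$.

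Interior estimates, applied to the pairing of $z$ with each unit vector of $X$, give
$$
\|\nabla z\|_{d+3,2W}\le C\langle\nabla z\rangle_{r',3W}+C\|H\|_{d+4,3W}.
$$
Since $H=0$ outside $3R$, interior estimates and Poincaré's inequality also give
$$
\ell_R^{|\beta|-1}\|\partial^\beta z\|\le C|R|^{-1/r'}\quad\text{on }5R\setminus4R,\qquad|\beta|\le d+4. \tag{3.11}
$$

Take a standard cutoff $\chi\in C_c^\infty(5R)$ equal to one on $4R$. Take a partition of unity $\zeta_W\in C_c^\infty(2W)$, $W\in\mathcal W$, on $5R$, with $\|\zeta_W\|_{d+3,2W}\le C$. Set $\Psi_W=\zeta_W\nabla(\chi z)$. The preceding bounds yield
$$
\sum_{W\in\mathcal W}|W|\,\|\Psi_W\|_{d+3,2W}^{r'}\le C. \tag{3.12}
$$
Test the equation for $z$ with $\chi(w-c)$, where $c$ is the mean of $w$ on $10R$. This gives
$$
\mathcal M=\int\nabla w\cdot A\nabla(\chi z)-\int\nabla w\cdot(A\nabla\chi)z+\int(w-c)\nabla\chi\cdot A\nabla z .
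$$
By (3.11), (3.3) and Poincaré's inequality, the last two integrals are bounded by $C|R|^{1/r}[\nabla w]_{10R}$. By (3.2), this is at most $C\mathcal E$.

*Step 3: the corrected test function.* By (3.8), Lemma 3.4 applies to every $\Psi_W$, always with the same matrix $A$. The function $v=\chi z+\sum_W\phi[\Psi_W]$ belongs to $H_0^1(D;X^*)$, and $\nabla v=\sum_W(\Psi_W+\nabla\phi[\Psi_W])$. The equation for $w$ and (3.12) give
$$
\Big|\int a\nabla w\cdot\nabla v\Big|=\Big|\int_{3R}F\cdot\nabla v\Big|\le C\mathcal E .
$$
Lemma 3.4, (3.9) and (3.12) give
$$
\Big|\int\nabla w\cdot\big(a\nabla v-A\nabla(\chi z)\big)\Big|\le C\eta(\mathcal N+\mathcal E).
$$
Hence $\mathcal M\le C\mathcal E+C\eta\mathcal N$. Insert this in (3.10). Since $\mathcal N$ is finite and the constants do not depend on $\eta$, the term $C\eta\mathcal N$ can be absorbed. ∎

**Theorem 3.6.** For every $1<q<\infty$ there is $C=C(d,D,\lambda,q)$ such that all sequences $(F_k)$ in $L^2(D)^d$ satisfy
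$$
\Big\|\Big(\sum_k|GF_k|^q\Big)^{1/q}\Big\|_{L^2(D)}\le C\Big\|\Big(\sum_k|F_k|^q\Big)^{1/q}\Big\|_{L^2(D)}.
$$

*Proof.* Fix $\eta$ as in Lemma 3.5. We first prove boundedness on $L^r(X^d)$.

Consider the dyadic subcubes of $Q^0$ of generation at most $m$ that meet $D$. *Mark* the bad ones, their dyadic children, and those of generation $m$. The cube $Q^0$ is bad, hence marked. By Lemma 3.3, the marked cubes are Carleson uniformly in $m$.

For a marked $Q\ne Q^0$, let $\hat Q$ be the smallest marked cube strictly containing it, and put $h_Q=w_{\hat Q}-w_Q$. This function solves the homogeneous equation in $3Q\cap D$. We claim that
$$
\sum_{Q\ne Q^0\text{ marked}}|Q|[\nabla h_Q]_{3Q}^r\le C\|F\|_{L^r}^r. \tag{3.13}
$$
The contribution of $w_Q$ is bounded by (3.2) and (3.4). So is that of $w_{\hat Q}$ when $\hat Q$ is bad, since $Q$ is then a child of $\hat Q$.

Suppose $R=\hat Q$ is good. Together with the unmarked cubes whose smallest marked ancestor is $R$, it forms a tree $\mathcal T_R$, with associated family $\mathcal W_R$. The parent of $Q$ lies in $\mathcal T_R$, so $\delta\le3\ell_Q$ on $3Q$. Thus $3Q$ is covered by cubes of $\mathcal W_R$ contained in $4Q$, and
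$$
[\nabla w_R]_{3Q}\le C\langle g_R\rangle_{2,4Q},\qquad g_R=\sum_{W\in\mathcal W_R}[\nabla w_R]_W1_W .
$$
The marked cubes $Q$ with $\hat Q=R$ are disjoint. By (3.4) and Lemma 3.5,
$$
\sum_{\hat Q=R}|Q|[\nabla w_R]_{3Q}^r\le C\|g_R\|_{L^r}^r\le C\sum_{W\in\mathcal W_R}|W|\langle F\rangle_{2,9W}^r .
$$

To obtain (3.13) from (3.4), it remains to check that the families $\mathcal W_R$ together, counted with repetitions, are Carleson. Fix a dyadic $P$ and consider those $R$ for which some $W\in\mathcal W_R$ lies in $P$.

- If $\ell_R\le\ell_P$, then $R\subset9P$, and $R$ contributes at most $6^d|R|$. These contributions sum to at most $C|P|$, because the cubes $R$ are marked.
- If $\ell_R>\ell_P$, use (3.8) and pass to an ancestor if necessary. This gives $Q'\in\mathcal T_R$ with $\ell_P\le\ell_{Q'}\le202\ell_P$ and $9Q'\cap P\ne\emptyset$. The trees are pairwise disjoint, so there are at most $C$ such $R$. Each contributes at most $|P|$.

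This proves (3.13).

Put $\Xi=\sum_Q1_Q\|\nabla h_Q\|$, summed as in (3.13). Since $r_0'<r'$, Lemma 3.1, (3.13) and (3.4) give, for $g\ge0$,
$$
\int\Xi g\le C\sum_Q|Q|[\nabla h_Q]_{3Q}\langle g\rangle_{r_0',Q}\le C\|F\|_{L^r}\|g\|_{L^{r'}} .
$$
On a marked cube $Q$ of generation $m$, telescoping gives $GF=\nabla w_Q+\sum_{Q'}\nabla h_{Q'}$, where $Q'$ runs over the marked cubes with $Q\subset Q'\ne Q^0$. By (3.2), the mean of $GF$ on $Q$ therefore has norm at most $\langle\Xi\rangle_{1,Q}+C\langle F\rangle_{2,3Q}$. So the dyadic averages of $GF$ are bounded in $L^r$ by $C\|F\|_{L^r}$. Letting $m\to\infty$ and using Fatou's lemma, we get $\|GF\|_{L^r(X^d)}\le C\|F\|_{L^r(X^d)}$.

The operator $G$ is symmetric for the bilinear pairing. The same result for $q'$ thus gives boundedness on $L^{r'}(X^d)$, and interpolation gives boundedness on $L^2(X^d)$. Finally let $n\to\infty$. ∎

## 4. Sparse polynomial approximations

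Let $\mathcal F$ be the set of finitely supported multi-indices, $e_j$ the Kronecker sequences, and $L_\nu$ the orthonormal Legendre polynomials in $L^2(U,\mu)$. For $\psi\in\{u,p\}$ put
$$
t_\nu^\psi=\frac{\partial^\nu\psi(0)}{\nu!},\qquad l_\nu^\psi=\int_U\psi L_\nu\,d\mu,\qquad T_\Lambda\psi(y)=\sum_{\nu\in\Lambda}t_\nu^\psi y^\nu .
$$
A statement about $c_\nu^\psi$ applies to both $t_\nu^\psi$ and $l_\nu^\psi$. For $\nu\ne0$ the field $c_\nu^u$ is divergence free, so its norms in $\mathcal V$ and $L^2$ agree. The number of indices $\nu'\preceq\nu$ in the componentwise order is $\pi_\nu=\prod_j(1+\nu_j)$. Constants may now depend on the data in Assumption 1.

### 4.1. $\ell^s$-summability by weighted $\ell^q$-summability

**Lemma 4.1.** Under Assumption 1, for each $1<q\le2$ there are weights $\sigma_j>1$ with $(\sigma_j^{-1})\in\ell^t(\mathbb N)$ such that
$$
\Big\|\Big(\sum_{\nu\in\mathcal F}\big[\pi_\nu\sigma^\nu(|c_\nu^u|+|\nabla c_\nu^p|)\big]^q\Big)^{1/q}\Big\|_{L^2(D)}\le C\|f\|_{L^2(D)}. \tag{4.1}
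$$

*Proof.* We first prove (4.1) for the Taylor coefficients with $\pi_\nu^2$ in place of $\pi_\nu$. The weights and the constant will depend only on $q,D,\epsilon,\rho$ and a bound $K\ge\|\kappa_0\|_\infty$.

For any $J$ and any $z\in\mathbb C^J$ with $|z_j|\le\rho_j$, the function $\kappa^z=\kappa_0+\sum_{j\le J}z_j\kappa_j$ satisfies $\operatorname{Re}\kappa^z\ge\epsilon$ and $|\kappa^z|\le2K$. Take $a=1/\kappa^z$. By Theorem 3.6, the maps $F\mapsto G(aF)$ and $F\mapsto a(G(aF)-F)$ are bounded on $L^2(D;\ell^q)^d$. The sum of their norms is at most a constant $C_0$ independent of $J$ and $z$.

Put $\tau=1/(2C_0K)$, and then choose $J$ so that $\tau\rho_j\ge8$ for $j>J$. For $\beta\in\mathcal F$ supported in $\{j>J\}$, let $u_\beta(z)$ and $p_\beta(z)$ be the Taylor coefficients in the variables $(y_j)_{j>J}$ at the point $(z,0)$. For $\beta\ne0$, differentiating (2.1) gives
$$
\kappa^zu_\beta+F_\beta=\nabla p_\beta,\qquad\operatorname{div}u_\beta=0,\qquad F_\beta=\sum_{j:\,\beta_j>0}\kappa_ju_{\beta-e_j}.
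$$
Thus $\nabla p_\beta=G(aF_\beta)$ and $u_\beta=a(\nabla p_\beta-F_\beta)$.

At almost every $x$, the triangle inequality in $\ell^q$ and the bound $\sum_j\rho_j|\kappa_j(x)|\le K$ give
$$
\big\|\big((\tau\rho)^\beta F_\beta(x)\big)_{|\beta|=k}\big\|_{\ell^q}\le\tau K\,\big\|\big((\tau\rho)^\beta u_\beta(x)\big)_{|\beta|=k-1}\big\|_{\ell^q}.
$$
Let $M_k$ be the $L^2(D;\ell^q)$ norm of $\big((\tau\rho)^\beta(|u_\beta|+|\nabla p_\beta|)\big)_{|\beta|=k}$. We have shown that $M_k\le M_{k-1}/2$. Hence $\sum_kM_k\le2M_0\le C\|f\|_{L^2}$, uniformly in $z$.

Let $\alpha$ be supported in $\{j\le J\}$. Cauchy's formula on the torus $|z_j|=\rho_j$ and Minkowski's inequality give
$$
\big\|\big(\rho^\alpha(\tau\rho)^\beta(|t^u_{\alpha+\beta}|+|\nabla t^p_{\alpha+\beta}|)\big)_\beta\big\|_{L^2(D;\ell^q)}\le C\|f\|_{L^2}.
$$
Define $\sigma_j=\rho_j^{1/2}$ for $j\le J$ and $\sigma_j=\tau\rho_j/4$ for $j>J$. Since $(1+k)^2\le4^k$,
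$$
\pi_{\alpha+\beta}^2\,\sigma^{\alpha+\beta}\le\pi_\alpha^2\rho^{-\alpha/2}\cdot\rho^\alpha(\tau\rho)^\beta .
$$
The factors $\pi_\alpha^2\rho^{-\alpha/2}$ are summable over $\alpha$, which proves the Taylor case.

For the Legendre coefficients we use the device of [3, Sec. 3]. By Rodrigues' formula,
$$
l_\nu^\psi=\prod_j\sqrt{2\nu_j+1}\int_U\frac{\partial^\nu\psi(y)}{\nu!}\prod_j\Big(\frac{1-y_j^2}2\Big)^{\nu_j}d\mu(y).
$$
The prefactor is at most $\pi_\nu$, and $(1-y_j^2)/2\le1-|y_j|$. For fixed $y$, the functions $\frac1{\nu!}\partial^\nu\psi(y)\prod_j(1-|y_j|)^{\nu_j}$ are the Taylor coefficients for the parametrization with mean $\kappa(y)$ and basis $(1-|y_j|)\kappa_j$. This parametrization satisfies Assumption 1 with the same $\rho$ and $\epsilon$, since
$$
\sum_j\rho_j(1-|y_j|)|\kappa_j|\le\kappa_0-\epsilon-\sum_j|y_j||\kappa_j|\le\kappa(y)-\epsilon .
$$
Apply the Taylor case with $K=2\|\kappa_0\|_\infty$ and integrate in $y$, using Minkowski's inequality. ∎

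The weights of Lemma 4.1 satisfy
$$
\sum_{\nu\in\mathcal F}\sigma^{-t\nu}=\prod_j(1-\sigma_j^{-t})^{-1}<\infty. \tag{4.2}
$$

**Theorem 4.2.** Let Assumption 1 hold.

(a) The sequence $(\|c_\nu^p\|_{\mathcal Q})_{\nu\in\mathcal F}$ and its monotone envelope $\theta_\nu=\sup_{\nu'\succeq\nu}\|c_{\nu'}^p\|_{\mathcal Q}$ belong to $\ell^s(\mathcal F)$ for
$$
\frac1s=\frac1t+\frac12+\frac1d\quad\text{if }d\ge3,\qquad\qquad\frac1s<\frac1t+1\quad\text{if }d=2 .
$$

(b) If $1/s<1/t+1$, then $\big(\sum_\nu(|c_\nu^u|+|\nabla c_\nu^p|)^s\big)^{1/s}\in L^2(D)$. Moreover, $(\Phi(c_\nu^u,c_\nu^p))_\nu\in\ell^s(\mathcal F)$ for every bounded linear functional $\Phi$ on $\mathcal V\times H_0^1(D)$.

*Proof.* (a) Take $q=2d/(d+2)$ if $d\ge3$, and any $q\in(1,2]$ if $d=2$. Then $\|c_\nu^p\|_{\mathcal Q}\le C\|\nabla c_\nu^p\|_{L^q}$ by Sobolev's inequality. Since $D$ is bounded and $q\le2$, the space $L^2(D;\ell^q)$ embeds in $L^q(D;\ell^q)=\ell^q(L^q(D))$. Lemma 4.1 therefore gives
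$$
\sum_\nu(\sigma^\nu\theta_\nu)^q\le\sum_{\nu'}\|c_{\nu'}^p\|_{\mathcal Q}^q\sum_{\nu\preceq\nu'}\sigma^{q\nu}\le\sum_{\nu'}\big(\pi_{\nu'}\sigma^{\nu'}\|c_{\nu'}^p\|_{\mathcal Q}\big)^q<\infty .
$$
By (4.2) and Hölder's inequality, $\theta\in\ell^s$ with $1/s=1/t+1/q$.

(b) Take $q$ close to $1$. The first claim follows from (4.1), (4.2) and Hölder's inequality at each point of $D$. For the second, there are $g_1,g_2\in L^2(D)^d$ with $\Phi(c_\nu^u,c_\nu^p)=\int(g_1\cdot c_\nu^u+g_2\cdot\nabla c_\nu^p)$ for $\nu\ne0$. By Minkowski's inequality and (4.1), $(\sigma^\nu\Phi(c_\nu^u,c_\nu^p))_\nu\in\ell^q$. Apply Hölder's inequality once more. ∎

### 4.2. Dimension-independent convergence

We use Stechkin's lemma: if $0<s<s_1$ and $\Lambda_N$ indexes the $N$ largest terms of a nonnegative sequence $b$, then $\|(b_\nu)_{\nu\notin\Lambda_N}\|_{\ell^{s_1}}\le\|b\|_{\ell^s}N^{1/s_1-1/s}$.

**Theorem 4.3.** Under Assumption 1, each of the following estimates holds for a suitable nested sequence of downward closed sets $\Lambda_N\subset\mathcal F$ with $\#\Lambda_N=N$.

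(a) With $\gamma=1/t+1/d$ if $d\ge3$, and with any $0<\gamma<1/t+1/2$ if $d=2$,
$$
\Big\|p-\sum_{\nu\in\Lambda_N}l_\nu^pL_\nu\Big\|_{L^2(U,\mu;\mathcal Q)}\le CN^{-\gamma}.
$$

(b) With any $0<\gamma<1/t$,
$$
\sup_{y\in U}\Big(\|u(y)-T_{\Lambda_N}u(y)\|_{\mathcal V}+\|p(y)-T_{\Lambda_N}p(y)\|_{H^1(D)}\Big)\le CN^{-\gamma}.
$$

*Proof.* (a) Let $1/s=\gamma+1/2$. The sequence $\theta_\nu+\sigma^{-t\nu/s}$ lies in $\ell^s$ by Theorem 4.2 and (4.2). It is strictly decreasing for $\preceq$, so its $N$ largest terms define nested downward closed sets. Parseval's identity and Stechkin's lemma give the bound.

(b) Choose $q\in(1,2]$ with $1/q'\le1/t-\gamma$, and let $\Lambda_N$ index the $N$ largest values of $\sigma^{-\nu}$. By Hölder's inequality, (4.1), (4.2) and Stechkin's lemma,
$$
\Big\|\sum_{\nu\notin\Lambda_N}\big(|t_\nu^u|+|\nabla t_\nu^p|\big)\Big\|_{L^2(D)}\le C\big\|(\sigma^{-\nu})_{\nu\notin\Lambda_N}\big\|_{\ell^{q'}}\le CN^{-\gamma}.
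$$
So the Taylor series converges in $\mathcal V\times H_0^1(D)$, uniformly on $U$ and at the stated rate. Its sum equals $(u,p)(y)$ for finitely supported $y$ by holomorphy, and for all $y\in U$ by continuity in the product topology. ∎

**Remark 4.1.** The uniform rates in [6] are $1/t-1/2$ for the flux and $1/t-1$ for the pressure, and $1/t-1$ for both on downward closed sets. Part (b) improves each of them and gives a positive rate for every $t<\infty$.

**Remark 4.2.** The statements about $p$ also hold for the primal model $-\operatorname{div}(\kappa(y)\nabla p)=f$ of [3]. In Lemma 4.1, take $a=\kappa^z$ and use the recursion $\nabla p_\beta=-G(\sum_j\kappa_j\nabla p_{\beta-e_j})$.

### 4.3. Sharpness of the exponents

**Theorem 4.4.** For every $D$ and $t$ there are a smooth $f$ and smooth, disjointly supported functions $\kappa_j$, $j\ge1$, satisfying Assumption 1 with $\kappa_0=1$, for which the following hold.

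(a) $(\|c_\nu^p\|_{\mathcal Q})\notin\ell^s$ if $1/s>1/t+1/2+1/d$, and $(\|c_\nu^u\|_{\mathcal V})\notin\ell^s$ if $1/s>1/t+1/2$.

(b) No $N$-term Legendre approximations converge in mean square with an algebraic rate above $1/t+1/d$ for $p$, or above $1/t$ for $u$.

(c) If $d=2$, then $(\|t_\nu^p\|_{\mathcal Q})\notin\ell^s$ at the endpoint $1/s=1/t+1$.

*Proof.* Let $m_j=1/(k\log k\,(\log\log k)^2)$ with $k=j+15$. Then $\sum m_j<\infty$, while $\sum m_j(\log j)^\gamma=\infty$ for all $\gamma>0$.

Fix a ball $B$ with $2B\Subset D$. If $c_1$ is small, $B$ contains disjoint balls $B(x^j,2h_j)$ with $h_j=c_1m_j^{1/d}$. To find them, place dyadic cubes of comparable sizes in decreasing order of size. Fix a nonzero $\zeta\in C_c^\infty(B(0,1))$ with $0\le\zeta\le1$, and put
$$
\kappa_j(x)=\omega_j\,\zeta\big((x-x^j)/h_j\big),\qquad\omega_j=c_2m_j^{1/t}.
$$
For small $c_2$, Assumption 1 holds with $\rho_j=1/(2\omega_j)$ and $\epsilon=1/2$.

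Let $f=-\Delta p_0$, where $p_0\in C_c^\infty(D)$ equals $x_1$ on $2B$. With $a=1/\kappa(y)$ we have
$$
\operatorname{div}\big(a\nabla(p-p_0)\big)=\operatorname{div}\big((1-a)\nabla p_0\big).
$$
The Hölder norm of $1-a$ with exponent $\min(1/2,d/t)$ is $O(c_2)$, uniformly on $U$. If $c_2$ is small, the energy estimate and the interior Schauder estimate therefore show that the first component of the flux satisfies $u_1(y)\ge1/2$ on $B$ for all $y\in U$. Hence the function
$$
I_j(y)=y_j\int\kappa_j\,u_1(y)\,dx
$$
has Taylor and Legendre coefficients of index $e_j$ at least $c\,\omega_jh_j^d$, for some $c>0$.

Choose $\psi\in C_c^\infty(B(x^j,2h_j))$ equal to $x_1-x_1^j$ on $B(x^j,h_j)$, with $\|\Delta\psi\|_2\le Ch_j^{d/2-1}$. Choose also a divergence-free field $v\in C_c^\infty(B(x^j,2h_j))^d$ equal to $(1,0,\dots,0)$ on $B(x^j,h_j)$, with $\|v\|_2\le Ch_j^{d/2}$. By (2.1),
$$
-\int p(y)\Delta\psi=\int f\psi+I_j(y),\qquad\int u(y)\cdot v=-I_j(y).
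$$
Taking the coefficients of index $e_j$, we obtain
$$
\|c_{e_j}^p\|_{\mathcal Q}\ge c\,m_j^{1/t+1/2+1/d},\qquad\|c_{e_j}^u\|_{\mathcal V}\ge c\,m_j^{1/t+1/2}.
$$
This proves (a). Any set of $N$ indices omits at least $N$ of $e_1,\dots,e_{2N}$, so Parseval's identity gives (b).

For (c), differentiating (2.1) at $y=0$ gives $-\int t_{e_j}^p\Delta\psi=\int\kappa_j\partial_1\psi$ for all $\psi\in C_c^\infty(D)$. For large $j$ take
$$
\psi(x)=(x_1-x_1^j)\,\chi\Big(\frac{\log|x-x^j|}{\log h_j}\Big),
$$
where $\chi$ is smooth, vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. In two dimensions $\|\Delta\psi\|_2^2\le C/\log(1/h_j)$. Thus $\|t_{e_j}^p\|_{\mathcal Q}\ge c\,m_j^{1/t+1}(\log j)^{1/2}$, and this sequence is not in $\ell^s$ for $1/s=1/t+1$. ∎

**Remark 4.3.** The gain does not follow from the abstract saddle point structure, because it is absent for Stokes flow with viscosity $\kappa$. Use the same $\kappa_j$, and a force for which the strain rate at $y=0$ is $\operatorname{diag}(1,-1,0,\dots,0)$ on $B$. Testing the differentiated equation with $\nabla\psi$ gives
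$$
\int t_{e_j}^p\Delta\psi=2\int\kappa_j(\partial_1^2-\partial_2^2)\psi .
$$
Taking for $\psi$ a cutoff of $(x_1-x_1^j)^2$ yields $\|t_{e_j}^p\|_{L^2}\ge c\,m_j^{1/t+1/2}$. Conversely, under Assumption 1 the Stokes pressure is holomorphic and uniformly bounded on the finite-dimensional polydiscs $|z_j|\le\rho_j$. Parseval's identity then gives $\sum_\nu\rho^{2\nu}\|t_\nu^p\|_{L^2}^2<\infty$. The sharp Taylor exponent for the Stokes pressure is therefore $1/s=1/t+1/2$.

## 5. Conclusions

We determined the sparsity of the pressure in affine parametric mixed diffusion under the weighted ellipticity condition alone. Its sharp summability exponent exceeds that of the flux by $1/d$, and so does its sharp mean-square Legendre rate. Pointwise values and bounded linear functionals gain any amount below $1/2$. None of these results requires regularity of the basis functions or of their supports, or a bound on the contrast.

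Two questions remain open here. The first concerns the multiplier in the time-harmonic Maxwell system, for which our approach would need a version of Theorem 3.6 for the curl–curl operator. The second is algorithmic. The index sets in Theorem 4.3(a) are defined from the norms of the coefficients, and it would be useful to construct sets with the same rate directly from the basis functions and the data.
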